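\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{\mathbb{P}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\PN}{P_{\N}}
\newcommand{\QN}{Q_{\N}}
\newcommand{\BL}{\textup{BL}}
\newcommand{\dBL}{d_{\textup{BL}}}

\begin{document}
\title{A short proof of qualitative robustness\\ for bootstrap approximations}
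\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bootstrap approximation is qualitatively robust if a slight perturbation of the law of the data changes its law only slightly, uniformly over large sample sizes. \citet{Strohriegl2017} established this property for estimators given by a continuous statistical operator, when the observations are independent, lie in a totally bounded space and have a convergent empirical measure. We give a one-page proof. It bounds a single expectation, that of the distance from an empirical measure to the limiting distribution, and needs neither uniform Glivenko--Cantelli classes nor couplings. Independence and total boundedness are not used, and the contaminated process may be arbitrary. One further convexity step gives the corresponding theorems for the moving block bootstrap.
\end{abstract}

\noindent\textbf{AMS:} 62G09, 62G35, 60B10

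\section{Introduction}

Data seldom follow the assumed model exactly. All observations may be slightly wrong, and a few may be completely wrong. Qualitative robustness, due to \citet{Hampel1971}, asks that such errors have little effect on the distribution of an estimator. For i.i.d.\ data Hampel's theorem derives it from weak continuity of the operator representing the estimator. Versions for dependent data are given by \citet{Boente1987}, \citet{Zaehle2015} and \citet{StrohrieglHable2016}.

In applications the distribution of the estimator is itself estimated, usually by the empirical bootstrap of \citet{Efron1979} or, for time series, by the moving block bootstrap of \citet{Kuensch1989} and \citet{LiuSingh1992}. This estimate should be robust as well. In the i.i.d.\ case the question was treated by \citet{CuevasRomo1993} for real valued estimators, and by \citet{Christmann2011} for compact sample spaces and estimators with values in a Polish space. The main result of \citet[Theorem 2.2]{Strohriegl2017} allows independent observations with different distributions. Theorems 2.6 and 2.7 of that paper concern the moving block bootstrap of $\alpha$-mixing processes.

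These proofs need empirical measures to converge uniformly over all underlying distributions. In the bounded Lipschitz metric this holds only on totally bounded spaces, see \citet[Proposition 12]{DGZ1991}. Strohriegl's proof also extends this uniform law to non-identically distributed variables, checks the measurability conditions for doing so, and passes through the Prohorov metric, the Ky Fan metric and Strassen's coupling theorem. For mixing processes it adds the bootstrap central limit theorems of \citet{Buehlmann1994} and \citet{Peligrad1998}.

None of these tools is used below. Let $P$ be the limit of the ideal empirical measures, and consider the expected bounded Lipschitz distance from the empirical measure of a sample to $P$. Contamination of size $\delta$ adds at most $4\delta$ to this number. Resampling at most doubles it, up to a vanishing term that depends only on $P$ and the sample size. So the number stays small, and continuity of the operator at $P$ finishes the proof. The only limit theorem needed is the law of large numbers for the single distribution $P$.

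The devices in this argument are classical; our contribution is to combine them into a proof of the theorem. Comparing the estimator with the value of the operator at $P$ is the idea behind Hampel's theorem. \citet{BickelFreedman1981} compare resampling with sampling from $P$ through Lipschitz estimates, and \citet{Beran1987} show that empirical measures drawn from convergent random measures converge. Our resampling bound is obtained by the replacement method of \citet{Lindeberg1922}. Inequalities of this kind for product measures are used for the quantitative robustness of plug-in estimators by \citet{GuoXu2021} and \citet{WangXuMa2020}. For blocks we use the averaging device of \citet[Section 5]{Hoeffding1963}.

Section \ref{sec:main} fixes the definitions. The main theorem is stated in Section \ref{sec:efron} and its block version in Section \ref{sec:block}. Section \ref{sec:proofs} contains the proofs.

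\section{Qualitative robustness of the bootstrap}\label{sec:main}

Let $(\sZ,d_\sZ)$ and $(H,d_H)$ be separable metric spaces, for instance Polish spaces with any compatible metrics. For a separable metric space $(\X,d)$ we write $\M(\X)$ for the set of Borel probability measures, equipped with the bounded Lipschitz metric
\[
\dBL(\mu,\nu)=\sup\Big\{\Big|\int f\,d\mu-\int f\,d\nu\Big| : \|f\|_{\BL}\le1\Big\},
\qquad \|f\|_{\BL}=\|f\|_\infty+\operatorname{Lip}(f).
\]
The space $\M(\X)$ is again separable. Both $\dBL$ and the Prohorov metric metrize weak convergence, see \citet[Theorem 11.3.3]{Dudley2002}. If $\|f\|_\BL\le 1$, then $|f(x)-f(y)|\le 2\wedge d(x,y)$, where $\wedge$ denotes the minimum. In particular $\dBL\le2$ and
\begin{equation}\label{eq:dirac}
\dBL(\nu,\delta_x)\le\int \big(2\wedge d(y,x)\big)\,\nu(dy).
\end{equation}

The empirical measure of $\w=(z_1,\dots,z_n)\in\sZ^n$ is $\Pe_\w=\frac1n\sum_{i=1}^n\delta_{z_i}$. An estimator is a measurable map $S_n:\sZ^n\to H$. The sequence $(S_n)_{n\in\N}$ is represented by the statistical operator $S:\M(\sZ)\to H$ if
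\begin{equation}\label{eq:operator}
S_n(\w)=S(\Pe_\w)\qquad\text{for all } n\in\N,\ \w\in\sZ^n .
\end{equation}
As in \citet{Strohriegl2017}, the space $\sZ^n$ carries either a product metric
\[
d_{n,p}(\w,\w')=\big\|\big(d_\sZ(z_i,z_i')\big)_{i\le n}\big\|_p,\qquad 1\le p\le\infty,
\]
or the metric of \citet{Boente1987}, which also tolerates gross errors,
\[
d_n(\w,\w')=\inf\big\{t>0:\ \#\{i: d_\sZ(z_i,z_i')\ge t\}\le nt\big\}.
\]
Everything below holds for each of these choices. All of them induce the product topology, because $d_n\le d_{n,\infty}$ with equality when $d_n<1/n$. For $\PN,\QN\in\M(\sZ^\N)$, the laws of the first $n$ coordinates $\W_n=(Z_1,\dots,Z_n)$ are denoted by $P_n,Q_n$.

Let $\W_n$ have law $Q_n$. A bootstrap sample is $\W_n^*=(Z_1^*,\dots,Z_n^*)=(Z_{J_1},\dots,Z_{J_n})$, where the index vector $J\in\{1,\dots,n\}^n$ is independent of $\W_n$ and its law is fixed by the resampling scheme. Two versions of the bootstrap approximation $Q_n^*$ occur in \citet{Strohriegl2017}:
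\begin{itemize}
\item[(A)] $Q_n^*$ is the conditional law of $\W_n^*$ given $\W_n$;
\item[(B)] $Q_n^*=(\Pe_{\W_n^*})^{\otimes n}$.
\end{itemize}
The first is the usual one, and the second is the one used in the proofs of that paper. Our results cover both. In either case the law $\sL_{Q_n^*}(S_n)$ of $S_n$ under $Q_n^*$ is a finite convex combination, with fixed weights, of Dirac measures at $H$-valued random variables. It is therefore a random element of $\M(H)$, and we denote its law by $\sL(\sL_{Q_n^*}(S_n))$. The same notation is used for $\PN$.

\begin{definition}[{\citealp[Definition 2.1]{Strohriegl2017}}]\label{def:robust}
Let $\PN\in\mathcal P\subset\M(\sZ^\N)$. The bootstrap approximations $(\sL_{P_n^*}(S_n))_{n\in\N}$ are qualitatively robust at $\PN$ with respect to $\mathcal P$ if to each $\varepsilon>0$ there correspond $\delta>0$ and $n_0\in\N$ such that
\[
\dBL(P_n,Q_n)<\delta\quad\Longrightarrow\quad
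\dBL\big(\sL(\sL_{P_n^*}(S_n)),\sL(\sL_{Q_n^*}(S_n))\big)<\varepsilon
\]
whenever $n\ge n_0$ and $\QN\in\mathcal P$.
\end{definition}

Following \citet{StrohrieglHable2016}, we call $(Z_i)_{i\in\N}$ a \emph{weak Varadarajan process} with limit $P\in\M(\sZ)$ if $\dBL(\Pe_{\W_n},P)\to0$ in probability, and a \emph{strong} one if the convergence is almost sure. The Prohorov metric gives the same notions. The theorem of \citet{Varadarajan1958} states that an i.i.d.\ sequence with law $P$ on a separable metric space is a strong Varadarajan process with limit $P$, see \citet[Theorem 11.4.1]{Dudley2002}. We need only convergence in probability, which is also a special case of Lemma \ref{lem:mixing} below.

\subsection{Qualitative robustness for the empirical bootstrap}\label{sec:efron}

For the empirical bootstrap the indices $J_1,\dots,J_n$ are independent and uniform on $\{1,\dots,n\}$. Thus, given $\W_n$, the sample $\W_n^*$ has law $(\Pe_{\W_n})^{\otimes n}$.

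\begin{theorem}\label{thm:main}
Let the coordinate process be a weak Varadarajan process with limit $P$ under $\PN\in\M(\sZ^\N)$. Let $(S_n)_{n\in\N}$ be represented via \eqref{eq:operator} by an operator $S$ that is continuous at $P$. Then the empirical bootstrap approximations $(\sL_{P_n^*}(S_n))_{n\in\N}$ are qualitatively robust at $\PN$ with respect to $\M(\sZ^\N)$.
\end{theorem}

Theorem 2.2 of \citet{Strohriegl2017} is the special case in which $\sZ$ is totally bounded, $\PN$ and $\QN$ are product measures, the Varadarajan property is strong and each $S_n$ is continuous. That paper leaves open the removal of total boundedness and the choice $\mathcal P=\M(\sZ^\N)$. If we keep the continuity of $S_n$, the conclusion extends to all sample sizes.

\begin{corollary}\label{cor:alln}
If in Theorem \ref{thm:main} every $S_n$ is continuous, then Definition \ref{def:robust} is satisfied with $n_0=1$.
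\end{corollary}

\begin{remark}
The proof of Theorem \ref{thm:main} gives $\delta=\varepsilon\eta/128$, where $\eta>0$ is any number such that $\dBL(\mu,P)\le\eta$ implies $d_H(S(\mu),S(P))\le\varepsilon/4$. It also shows why dependence plays no role. Definition \ref{def:robust} concerns the unscaled estimator, whose bootstrap law concentrates near $S(P)$. It makes no claim about the validity of the bootstrap for $\sqrt n\,(S_n-S(P))$.
\end{remark}

\subsection{Qualitative robustness for the moving block bootstrap}\label{sec:block}

We use the circular scheme of \citet{PolitisRomano1992}, as does \citet{Strohriegl2017}. Given a block length $b=b(n)\in\{1,\dots,n\}$, let $I_1,I_2,\dots$ be independent and uniform on $\{1,\dots,n\}$. Put
\[
J_{(k-1)b+s}\equiv I_k+s-1 \pmod n,\qquad k\ge1,\quad 1\le s\le b,
\]
and retain the first $n$ indices.

\begin{theorem}\label{thm:block}
Theorem \ref{thm:main} and Corollary \ref{cor:alln} also hold for the moving block bootstrap, provided that $b(n)/n\to0$.
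\end{theorem}

To apply this to mixing processes, put
\[
\alpha_m=\sup\big\{|\PN(A\cap B)-\PN(A)\PN(B)| :\ i\in\N,\ A\in\sigma(Z_i),\ B\in\sigma(Z_{i+m})\big\},\qquad m\ge0 .
\]

\begin{corollary}\label{cor:mixing}
Suppose that all $Z_i$ have the same law $P$ under $\PN$, that $\alpha_m\to0$ and that $b(n)/n\to0$. Let $(S_n)_{n\in\N}$ be represented by an operator that is continuous at $P$. Then the moving block bootstrap approximations are qualitatively robust at $\PN$ with respect to $\M(\sZ^\N)$.
\end{corollary}

This contains Theorems 2.6 and 2.7 of \citet{Strohriegl2017}. There the process is stationary with values in $\R$ or $[0,1]^d$, the summability conditions on the mixing coefficients imply $\alpha_m\to0$, the block length is $o(\sqrt n)$, and $S$ is uniformly continuous.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section \ref{sec:efron}}

Define
\[
\varphi_n(\w)=\dBL(\Pe_\w,P)\quad(\w\in\sZ^n),\qquad
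c_n=\int\varphi_n\,dP_n,\qquad
a_n=\sup_{m\ge n}\int\varphi_m\,dP^{\otimes m}.
\]
Since $0\le\varphi_n\le2$, we have $c_n\to0$ by hypothesis and $a_n\to0$ by Varadarajan's theorem. The following two bounds describe the effects of contamination and of resampling.

\begin{lemma}\label{lem:two}
For all $n\in\N$, $Q_n\in\M(\sZ^n)$ and $\mu\in\M(\sZ)$,
\begin{align}
\int\varphi_n\,dQ_n&\le c_n+4\,\dBL(P_n,Q_n),\label{eq:contaminate}\\
\int\varphi_n\,d\mu^{\otimes n}&\le a_n+2\,\dBL(\mu,P).\label{eq:resample}
\end{align}
\end{lemma}

\begin{proof}
The triangle inequality and the definition of $\dBL$ give
\begin{equation}\label{eq:lip}
|\varphi_n(\w)-\varphi_n(\w')|\le\dBL(\Pe_\w,\Pe_{\w'})\le\frac1n\sum_{i=1}^n \big(2\wedge d_\sZ(z_i,z_i')\big).
\end{equation}
The right side is at most $d_{n,p}(\w,\w')$. It is also at most $3d_n(\w,\w')$: if no more than $nt$ of the distances are $\ge t$, the average is at most $t+2t$. Hence $\|\varphi_n-1\|_\BL\le4$, which proves \eqref{eq:contaminate}.

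Now fix all coordinates but one. By \eqref{eq:lip}, $\varphi_n$ has Lipschitz constant at most $1/n$ and oscillation at most $2/n$ in the remaining coordinate. After subtraction of a constant, this function on $\sZ$ has $\BL$-norm at most $2/n$. So its integrals against $\mu$ and $P$ differ by at most $\frac2n\dBL(\mu,P)$. Integrating over the other coordinates yields, for $k=1,\dots,n$,
\[
\int\varphi_n\,d\big(\mu^{\otimes k}\otimes P^{\otimes(n-k)}\big)
-\int\varphi_n\,d\big(\mu^{\otimes(k-1)}\otimes P^{\otimes(n-k+1)}\big)\le\frac2n\,\dBL(\mu,P).
\]
Summation over $k$ gives \eqref{eq:resample}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\W_n$ have an arbitrary law $Q_n$, and put $\Delta=\dBL(P_n,Q_n)$. Conditioning on $\W_n$ and applying \eqref{eq:resample} with $\mu=\Pe_{\W_n}$, we get
\begin{equation}\label{eq:step}
\E\,\varphi_n(\W_n^*)\le a_n+2\,\E\,\varphi_n(\W_n).
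\end{equation}
Let $\W_n'$ be a sample from $Q_n^*$. In version (A) this is $\W_n^*$ itself. In version (B) it is an empirical bootstrap sample of $\W_n^*$, and we apply the same step once more. In both versions \eqref{eq:contaminate} gives
\begin{equation}\label{eq:mean}
\E\,\varphi_n(\W_n')\le 3a_n+4\,\E\,\varphi_n(\W_n)\le 3a_n+4c_n+16\Delta .
\end{equation}

Given $\varepsilon>0$, choose $\eta>0$ such that $\dBL(\mu,P)\le\eta$ implies $d_H(S(\mu),S(P))\le\varepsilon/4$. Then
\[
2\wedge d_H\big(S_n(\w),S(P)\big)\le\frac\varepsilon4+\frac2\eta\,\varphi_n(\w)\qquad\text{for all }\w\in\sZ^n .
\]
Write $\xi=\delta_{S(P)}\in\M(H)$. We use \eqref{eq:dirac} on $\X=\M(H)$, then \eqref{eq:dirac} on $\X=H$, and finally the last two displays:
\begin{align*}
\dBL\big(\sL(\sL_{Q_n^*}(S_n)),\delta_\xi\big)
&\le\E\,\dBL\big(\sL_{Q_n^*}(S_n),\xi\big)
\le\E\big[2\wedge d_H\big(S_n(\W_n'),S(P)\big)\big]\\
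&\le\frac\varepsilon4+\frac2\eta\,(3a_n+4c_n+16\Delta).
\end{align*}
This also applies to $Q_n=P_n$, with $\Delta=0$. By the triangle inequality,
\[
\dBL\big(\sL(\sL_{P_n^*}(S_n)),\sL(\sL_{Q_n^*}(S_n))\big)
\le\frac\varepsilon2+\frac4\eta\,(3a_n+4c_n)+\frac{32}\eta\,\Delta .
\]
The middle term does not involve $Q_n$ and is at most $\varepsilon/4$ from some $n_0$ on. The last term is less than $\varepsilon/4$ if $\Delta<\delta:=\varepsilon\eta/128$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:alln}]
Fix $n$. Since $S_n$ is continuous, $\sL_{Q_n^*}(S_n)$ is a continuous function of $\W_n$ in version (A), and of $\W_n^*$ in version (B). Let $F:\M(H)\to\R$ be bounded and continuous. Averaging over the finitely many values of $J$ shows that $\E\,F(\sL_{Q_n^*}(S_n))=\int G\,dQ_n$ for a bounded continuous $G$ that does not depend on $Q_n$. Hence the map $Q_n\mapsto\sL(\sL_{Q_n^*}(S_n))$ is continuous for weak convergence, and so for $\dBL$. It remains to decrease $\delta$ for each of the finitely many $n<n_0$.
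\end{proof}

\subsection{Proofs of Section \ref{sec:block}}

\begin{proof}[Proof of Theorem \ref{thm:block}]
Put $m=\lfloor n/b\rfloor$, so that $m\to\infty$. For $s=1,\dots,b$ let $\V_s=(Z^*_s,Z^*_{s+b},Z^*_{s+2b},\dots)$ collect the entries of $\W_n^*$ that occupy position $s$ in their block. The length $m_s$ of $\V_s$ is at least $m$, and $\sum_s m_s=n$. The indices $I_k+s-1 \pmod n$, $k\ge1$, are independent and uniform. Thus, given $\W_n$, the vector $\V_s$ has law $(\Pe_{\W_n})^{\otimes m_s}$. Moreover $\Pe_{\W_n^*}=\sum_s\frac{m_s}n\Pe_{\V_s}$. The function $\dBL(\cdot,P)$ is convex, being a supremum of convex functions, so \eqref{eq:resample} gives
\[
\E\,\varphi_n(\W_n^*)\le\sum_{s=1}^b\frac{m_s}n\,\E\,\varphi_{m_s}(\V_s)\le a_m+2\,\E\,\varphi_n(\W_n).
\]
This is \eqref{eq:step} with $a_m$ in place of $a_n$. Since $a_n\le a_m\to0$, the rest of the proof of Theorem \ref{thm:main} applies with this replacement. The proof of Corollary \ref{cor:alln} is unchanged.
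\end{proof}

Corollary \ref{cor:mixing} follows from Theorem \ref{thm:block} and the next lemma. The lemma is known, see \citet{StrohrieglHable2016}. We include a proof by the standard partition argument.

\begin{lemma}\label{lem:mixing}
If all $Z_i$ have law $P$ and $\alpha_m\to0$, then $\E\,\dBL(\Pe_{\W_n},P)\to0$.
\end{lemma}

\begin{proof}
For a Borel set $B$, the variable $\Pe_{\W_n}(B)$ has mean $P(B)$ and variance at most $\frac2n\sum_{m=0}^{n-1}\alpha_m$, which tends to $0$. Let $t>0$. By separability, $\sZ$ has a countable partition into Borel sets $B_j$ of diameter at most $t$. Every $f$ with $\|f\|_\BL\le1$ is uniformly within $t$ of a function that is constant on each $B_j$ and bounded by $1$. Therefore
\[
\dBL(\Pe_{\W_n},P)\le2t+\sum_j\big|P(B_j)-\Pe_{\W_n}(B_j)\big|
=2t+2\sum_j\big(P(B_j)-\Pe_{\W_n}(B_j)\big)^+ .
\]
The expectation of the $j$-th term of the last sum tends to $0$ and is at most $P(B_j)$. Dominated convergence gives $\limsup_n\E\,\dBL(\Pe_{\W_n},P)\le2t$, and $t$ was arbitrary.
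\end{proof}

\end{document}
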